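# Power Allocation Dynamics in a Fully Antagonistic World: From Equal Powers to Hegemony

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coevolutionary power–strategy dynamics of Zhang, Li, and Mei reach an equilibrium when every country's power is capped at $K$. We ask how many rival countries attain the cap, and how this number depends on $K$. We answer the question for $n$ mutually antagonistic countries that are activated uniformly at random and start with no attacks and a common power $P\ge n^{100}$. If $K=\lfloor P^{n^\alpha}\rfloor$ with fixed $\alpha>0$, the number is $n^{\max\{1-\alpha/\ln 2,\,0\}+o(1)}$ in probability. Polynomially many great powers coexist when $\alpha<\ln 2$, whereas with high probability exactly one remains when $\alpha>\ln 2$. In the same setting we obtain the exponents of the equilibrium power distribution, its mean, and one minus its Gini coefficient. The proof reduces the dynamics to an elimination process among random walks, in which typically a fraction close to $1/e$ survives each squaring of time.

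## I. Introduction

### A. Background and motivation

The durability of a world with several great powers is an old subject in international relations [1], [2]. The coevolutionary power–strategy (COPS) dynamics of Zhang, Li, and Mei [3] make it possible to study the subject mathematically. In that model a safe country grows until its enemies contain it or its power reaches a prescribed limit $K$.

In [3], the limit $K$ makes the state space finite. It also halts the race between surviving rivals, and so it may decide how many of them survive. This paper asks how high the limit must be before a single hegemon emerges.

### B. Literature review

Power-allocation games on signed graphs are due to Li and Morse [4]. For fully antagonistic networks, Li, Morse, Liu, and Başar [5] construct static equilibria with a unique safe country. The closest work is [3]. It introduces the COPS dynamics, proves their almost-sure convergence, and simulates average power and inequality. It also shows that at most $n-1$ countries are safe at an equilibrium of a fully antagonistic world. These results do not determine which equilibria the dynamics select. Hegemony has been studied in other models as well, for example conquest games in which the winner acquires the loser's resources [6]. In the COPS dynamics, containing a rival ties up resources instead.

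Our proof draws on several ideas from probability. Removal of the lowest particle is described by a moving barrier in the theory of particle systems with selection [7], [8]. Widely separated epochs occur in hierarchical coalescence [9]. A survival fraction $1/e$ per round occurs in group Russian roulette [10], where targets are uniformly random by definition. Here the target is the weakest safe country, and the times of attack depend on the same fluctuations that determine the target. Most of the work lies in controlling this dependence.

### C. Statement of contributions

We treat the original update rules of [3] on the fully antagonistic network, starting with no attacks and equal powers $P\ge n^{100}$.

First, we show that after a short transient these rules coincide, with high probability, with a simple elimination process.

Second, we determine the exponent of the number of safe countries at equilibrium. For polynomial $P$, the threshold for hegemony is $K=\exp(n^{\ln 2+o(1)})$.

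Third, we derive the corresponding exponents for the power distribution and for the two statistics simulated in [3].

### D. Organization

Section II describes the model. Section III states the main theorem and derives it from four lemmas. Section IV discusses its scope. The lemmas are proved in the appendices.

## II. Dynamic model: powers and strategies in a fully antagonistic world

### A. Basic notations and definitions

All limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The letter $C$ denotes absolute constants, and $\Psi(h)$ is the probability that a standard normal variable exceeds $h$. We set
$$\lambda=\ln n,\qquad \ell=10\lambda,\qquad \Lambda=\lambda^5 .$$
The Gini coefficient of a power vector is $\sum_{i,j}|p_i-p_j|/(2n\sum_i p_i)$.

### B. Model setup

A strategy matrix $X=(x_{ij})$ has nonnegative integer entries. Country $i$ keeps $x_{ii}$ at home and attacks $j\ne i$ with $x_{ij}$. Its power, the attack it receives, and its state are
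$$p_i=\sum_j x_{ij},\qquad a_i=\sum_{j\ne i}x_{ji},\qquad s_i=p_i-a_i .$$
It is *safe*, *precarious*, or *in danger* when $s_i$ is positive, zero, or negative. Let $S$ be the set of safe countries.

**Definition 1 (COPS dynamics [3]).** At each step an independent, uniformly random country $i$ is activated. If it is safe, its power becomes $\min\{p_i+1,K\}$. If it is precarious, its power is unchanged. It then reallocates its power as follows.

- **Rule 1:** For each $j\ne i$, the attack $x_{ij}$ may increase by at most $s_j$.
- **Rule 2:** If some allocation obeying Rule 1 increases the number of precarious enemies, $i$ chooses uniformly among all such allocations.
- **Rule 3:** Otherwise, $i$ chooses uniformly among the allocations that preserve this number and increase no attack.

We start from $X(0)=PI$. Rule 1 then prevents any country from being in danger, so the remaining clauses of [3] are never used. An *equilibrium* is an absorbing state. For finite $K$, one is reached almost surely [3, Theorem 3].

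We activate the countries by independent rate-one Poisson processes $\Pi_i$, which does not change the law of the sequence of updates. Put $Z_i(t)=\Pi_i(t)-t$. *Log-time* $u$ means time $e^u$, and $S[u]=S(e^u)$. The *share* of a set $U$ at time $t$ is $|U\cap S(t)|/|S(t)|$.

## III. Number of great powers at equilibrium

### A. Main result

Let $f(\alpha)=\max\{1-\alpha/\ln 2,\,0\}$.

**Theorem 1 (Threshold for hegemony).** Fix $\alpha>0$. Consider the COPS dynamics of $n$ mutually antagonistic countries with $X(0)=PI$, $P\ge n^{100}$, and $K=\lfloor P^{n^\alpha}\rfloor$. The equilibrium reached has the following properties, where $o(1)$ tends to zero in probability.

1. The number of safe countries, each of which has power $K$, is $n^{f(\alpha)+o(1)}$. If $\alpha>\ln 2$, this number is w.h.p. exactly one.
2. For each fixed $\gamma\in(0,\alpha)$, the number of countries with power at least $P^{n^\gamma}$ is $n^{f(\gamma)+o(1)}$.
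3. The average power divided by $K$, and one minus the Gini coefficient, are both $n^{f(\alpha)-1+o(1)}$.

The following heuristic explains the exponent. Containing a rival at time $t$ ties up about $t$ units of power. To contain another, a country needs a lead of that size, which random fluctuations supply around time $t^2$. Each survivor therefore strikes once per squaring of time. If victims were uniformly random, each squaring would leave a fraction $1/e$. About $\ln n$ squarings would then be needed, and they multiply log-time by $2^{\ln n}=n^{\ln 2}$.

We justify this picture in three stages:

1. Reduce the dynamics to an elimination process and divide time into rounds.
2. Show that a round nearly preserves the share of any previously determined set.
3. Show that strike times disperse, so that a round consists of many small losses.

### B. Reduction to an elimination process

Define the *commitment* of country $i$ and the power of its weakest safe rival by
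$$c_i=\sum_{j\notin S,\ j\ne i}x_{ij},\qquad \mu_i=\min_{j\in S\setminus\{i\}}p_j ,$$
with $\min\varnothing=\infty$.

**Definition 2 (Elimination process).** Precarious countries never change. An activated safe country $i$ raises its power to $\min\{p_i+1,K\}$. If now $p_i-\mu_i=c_i$, it *strikes*: a uniformly chosen safe rival of power $\mu_i$, the *victim*, becomes precarious, and $c_i$ is reset to $p_i$.

This process preserves the inequalities
$$p_i-p_j<c_i\qquad\text{for distinct } i,j\in S. \tag{1}$$
For $K=\infty$, safe countries satisfy $p_i-p_j=Z_i-Z_j$.

**Definition 3 (Rounds).** Let $t_0=P^{3/2}$ and $t_{k+1}=t_k^2$. *Round $k$* is the interval $(t_k,t_{k+1}]$. Write $S_k=S(t_k)$ and $M_k=|S_k|$. The *level* of $i\in S_k$ is $z_i^k=\ln c_i(t_k)$, and its *due time* in round $k$ is the log-time $d_i=2z_i^k$. The round is *regular* if $M_k\ge2$ and
$$\max_i|Z_i(t_k)|\le 2n^3\sqrt{t_k},\qquad \max_{i\in S_k}|z_i^k-2^k\ln P|\le(2^{k+1}-1)\ell .$$
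A regular round is *large* if $M_k\ge e^{\sqrt\lambda}$.

Since $\ln P\ge10\ell$, the due times in a regular round satisfy
$$\ln t_k+3\ell\le d_i\le\ln t_{k+1}-3\ell. \tag{2}$$

**Lemma 1.** Let $P^2\le K\le\infty$. W.h.p., from time $\lambda^2$ onward the COPS dynamics coincide with the elimination process and satisfy (1). Moreover, w.h.p. round $0$ is regular and $M_0\ge n/\lambda^5$.

Appendix I contains the proof. Lemmas 2–5 concern the elimination process with $K=\infty$. Probabilities for a single round are conditional on the history up to its start.

**Lemma 2.** In a regular round $k$, the following hold with probability $1-O(1/n)$.

1. Each country $i$ strikes at most once, and only within log-time $\ell$ of $d_i$. A strike at time $t$ leaves $c_i\in[t/2,2t]$.
2. If $i$ and some other country are safe at log-time $d_i+\ell$, then $i$ has struck in this round.
3. Either $M_{k+1}=1$, or round $k+1$ is regular and $M_{k+1}\le M_k/2$.

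This is proved in Appendix II. In particular, w.h.p. there are at most $2\lambda$ regular rounds, after which one safe country remains.

### C. Survival over a round

In a large round, cut log-time at the points of $\theta+\Lambda\mathbb Z$. Call a country *borderline* if its due time is within $2\ell$ of this lattice. By averaging over $\theta$, we can choose $\theta$ at time $t_k$ so that at most $40\lambda^{-4}M_k$ countries are borderline. The resulting pieces of the round are *cells*, and their endpoints are *checkpoints*.

**Lemma 3 (Preservation of shares).** In a large round $k$, let $U$ be a set determined by the history up to a given checkpoint. With probability $1-O(\lambda^{-4})$, we have $M_{k+1}\ge M_k/20$, and the share of $U$ changes by $O(\lambda^{-4})$ from that checkpoint to every later checkpoint of the round.

**Lemma 4 (Dispersion).** Fix $\varepsilon>0$. W.h.p., in every large round $k\ge\sqrt\lambda$, every interval of length $\Lambda$ contains the levels of at most $\varepsilon M_k$ countries.

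These lemmas are proved in Appendices IV and V, using the estimates of Appendix III. Together they determine the rate of elimination.

**Theorem 2 (Decay without a cap).** Let $X(0)=PI$, $P\ge n^{100}$, and $K=\infty$. For each fixed $\varepsilon>0$, w.h.p.
$$\big|\ln M_k-\max\{\lambda-k,0\}\big|\le\varepsilon\lambda\quad\text{for all }k\ge0,$$
and $M_k=1$ for all $k\ge(1+\varepsilon)\lambda$.

*Proof.* Take $\varepsilon$ small, and consider a large round $k\ge\sqrt\lambda$. By Lemma 4, its cells can be grouped at time $t_k$ into at most $1+1/\varepsilon$ consecutive blocks, each containing a fraction at most $2\varepsilon$ of the due times.

Fix a block. Let $U$ be the set of countries due in it, and let $q=|U|/M_k$. Let $m$ and $m'$ be the numbers of safe countries at its start and end. Every striker in the block is borderline or is a member of $U$ that is safe at the start. Every non-borderline member of $U$ that is safe at the end has struck in the block. Lemma 3 therefore gives
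$$qm'-o(M_k)\le m-m'\le qm+o(M_k),\qquad m'\ge M_k/20 .$$
Thus $\ln(m/m')=q+O(q^2)+o(1)$. Summing over the blocks yields
$$\ln(M_k/M_{k+1})=1+O(\varepsilon).$$
The failure probabilities sum to $o(1)$ over all large rounds.

Let $k^*$ be the first round that is not large. The rounds with $k<\sqrt\lambda$ each lose at most a factor $20$, and $\ln M_0=\lambda-o(\lambda)$. Hence $\ln M_k=\lambda-k+O(\varepsilon\lambda)$ for $k\le k^*$, and $k^*=\lambda+O(\varepsilon\lambda)$. By Lemma 2, only $O(\sqrt\lambda)$ further rounds are needed to reach one safe country. Rescaling $\varepsilon$ gives the theorem. ∎

### D. Restoring the upper limit

*Proof of Theorem 1.* Couple the capped and uncapped processes using the same clocks and choices. Let $t^\pm=K-P\pm K^{2/3}$. By Kolmogorov's inequality, w.h.p. every $i$ satisfies
$$\sup_{t\le t^+}|Z_i(t)|\le K^{0.6},\qquad \sup_{t^-\le t\le t^+}|Z_i(t)-Z_i(t^-)|\le K^{0.4}.$$
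The two processes then agree until $t^-$. At $t^+$, all safe countries of the capped process have power $K$, so that process is at equilibrium.

Suppose the capped process has a strike after $t^-$, and let the first be by $i$ on $j$. Capping cannot enlarge a positive lead, so $c_i\le Z_i-Z_j$ at that moment. In particular $c_i\le2K^{0.6}$, which shows that $i$ has not struck since time $K/2$. Together with (1), this gives
$$|Z_i(t^-)-Z_j(t^-)-c_i(K/2)|\le2K^{0.4}.$$
The Poisson increments on $[K/2,t^-]$ are independent of the past and have atoms of size $O(K^{-1/2})$. The probability that such a pair exists is therefore $O(n^2K^{-0.1})=o(1)$. So w.h.p. the final safe set is the set $S(t^-)$ of the uncapped process.

A time $t$ with $\log_Pt=n^{\gamma+o(1)}$ lies in round $\gamma\lambda/\ln2+o(\lambda)$. Theorem 2 gives $|S(t)|=n^{f(\gamma)+o(1)}$, and w.h.p. $|S(t)|=1$ if $\gamma>\ln2$. Statement 1) follows.

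Let $P^2\le Q\le K/3$. W.h.p., every country safe at time $2Q$ has final power at least $Q$, and every country precarious at time $Q/2$ has final power less than $Q$. This proves Statement 2).

Finally, let $N$ count the safe countries, and let $N'$ count those with power at least $K/n^2$. By the preceding paragraphs, both are $n^{f(\alpha)+o(1)}$. We have
$$NK\le\sum_ip_i\le(N'+1)K,\qquad N^2K\le\sum_{i,j}\min\{p_i,p_j\}\le(N'^2+1)K .$$
One minus the Gini coefficient equals $\sum_{i,j}\min\{p_i,p_j\}/(n\sum_ip_i)$, which gives Statement 3). ∎

**Remark 1.** The threshold reflects equilibrium selection, since an equilibrium with $n-1$ safe countries exists for every $K\ge n$. To obtain one, let country $n$ keep $n-1$ units at home, and let each other country attack it with one unit and keep $K-1$.

## IV. Conclusion and Further Discussion

In a fully antagonistic world with large equal initial powers, the cap controls the number of great powers, but only through its logarithm. For polynomial $P$, hegemony requires a cap of size $\exp(n^{\ln 2+o(1)})$.

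The assumption $P\ge n^{100}$ is not optimized. It prevents a country from containing two rivals in one update, and it keeps the rounds from overlapping. We have not treated small or substantially unequal initial powers, or other signed networks. The balanced world of two hostile camps is a natural next case.

## Appendix I. Proof of Lemma 1

By Chernoff bounds, w.h.p. $|Z_i(t)|\le(P+t)/10$ for all $i$ and $t$. We argue up to the first violation of this bound. Until then, no power exceeds $11/9$ times that of any country that has always been safe.

*Step 1: Form of the updates.* Let $y_i$ be the total attack by $i$ on safe countries, and let $A=\sum_iy_i$. We show by induction that:

- (a) precarious countries remain precarious, and $c_i$ and $\mu_i$ never decrease;
- (b) $A$ is at most the number of countries activated so far;
- (c) $p_i-c_i<\mu_i$ for every $i$ activated so far.

Suppose $i$ is activated, and let $p_i$ be its updated power. Put $\iota=1$ if this is its first activation and $\iota=0$ otherwise. By (c) and the initial condition, $p_i-c_i\le\mu_i+\iota$.

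To make a safe rival $j$ precarious, $i$ must allocate to it the *price* $s_j+x_{ij}\in[p_j-n,p_j]$. Any two prices sum to more than $p_i$. Hence Rule 2 applies exactly when $p_i-c_i$ covers some price.

In that case, $i$ keeps its attacks on precarious countries and pays the price of one victim $j$. We call this a strike as well. The remaining *surplus* is at most $\iota+a_j\le n+1$. It is distributed among $i$ and the other safe countries, and it is too small for Rule 1 to restrict this distribution. The change in $A$ is at most
$$-y_i+(p_i-c_i)-p_j\le\iota-y_i .$$

Under Rule 3, attacks on precarious countries are kept, and each attack $x_{ij}$ on a safe country is replaced by a uniform element of $\{0,\dots,x_{ij}\}$. Both cases preserve (a)–(c).

These bounds give $\frac{d}{dt}\mathbb EA\le ne^{-t}-\mathbb EA/2$, so $\mathbb EA(t)\le2ne^{-t/2}$. At time $\lambda^2$, w.h.p. $A=0$ and every country has been activated between $1$ and $2\lambda^2$ times. From then on $A$ stays zero, prices equal powers, and surpluses vanish. By (c), precarious countries cannot strike. This is the elimination process, and (c) implies (1).

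*Step 2: Number of survivors.* A strike leaves $c_i\ge P-n$, so nobody strikes twice before time $\lambda^2$. Exactly $|S|$ countries have therefore not struck, and each of them has $x_{ii}\ge P$. Let $H$ count the strikers with $x_{ii}\ge1$ at time $\lambda^2$. The identity $\sum_js_j=\sum_ix_{ii}$ gives
$$2\lambda^2|S(\lambda^2)|\ge\sum_{j\in S(\lambda^2)}(p_j-P)\ge H. \tag{3}$$

Consider the first $r=\lfloor n/\lambda\rfloor$ updates. Call a safe country *fresh* if it has not been activated. At least $n-2r$ countries are fresh throughout. A fresh country strikes when activated, and we then call it a *pioneer*. In expectation, all but $O(r/\lambda)$ of the updates create a pioneer. We claim that, in expectation, only $O(r/\lambda)$ pioneers become victims during these updates.

Given the victim, the surplus is distributed as a uniform weak composition. Generate it by Pólya's urn: each successive unit chooses a recipient with weight one plus the number of units of this surplus already there. Since $A\le r$, each unit has probability $O(1/\lambda)$ of landing on a country that is already activated or under attack. A recipient that is not yet activated has probability at most $r/n$ of being activated by step $r$.

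Let $W$ be the total number of surplus units. A surplus is at most $1+a_j$, and all but at most one of the $a_j$ units arrived while $j$ was under attack. Thus $\mathbb EW\le2r+O(1/\lambda)\mathbb EW$, so $\mathbb EW=O(r)$. The expected number of pioneers that receive any unit is consequently $O(r/\lambda)$.

A pioneer that has received no unit has a higher price than every fresh country. The number of Rule 2 allocations with a given victim is nonincreasing in its price. Each victim is therefore such a pioneer with probability $O(1/\lambda)$. This proves the claim.

So w.h.p. at least $0.9r$ pioneers are safe after $r$ updates. During the next $\lfloor r/4\rfloor$ updates, at least $0.4r$ of them remain safe and have not been activated since step $r$. W.h.p., at least $r^2/(20n)$ distinct safe pioneers are thus activated again. Each has $x_{ii}\ge1$ from then until time $\lambda^2$. By (3), $|S(\lambda^2)|\ge n/(50\lambda^4)$.

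*Step 3: Regularity.* By (1), at most one safe country $i$ has $c_i=0$ at time $\lambda^2$. The others have commitments at least $P-n$. W.h.p. all $|Z_j|$ stay below $2n^3\sqrt{t_0}$ until $t_0$, so none of these others strikes in $(\lambda^2,t_0]$.

If the exceptional $i$ exists, fix another safe $j$. The symmetric random walk $Z_i-Z_j$ starts within $2\lambda^2$ of zero and w.h.p. reaches zero before time $P$. By then $i$ has struck. Thus at most one more safe country is lost, and all commitments of countries in $S_0$ lie in $[P-n,3P]$. ∎

## Appendix II. Proof of Lemma 2

For any $T\ge4t_k$ determined at $t_k$, regularity and Kolmogorov's inequality give
$$\mathbb P\Big(\max_i\sup_{t_k\le t\le T}|Z_i(t)|>2n^3\sqrt T\Big)\le n^{-5}. \tag{4}$$
With probability $1-O(1/n)$, we also have $P+\Pi_i(t)\in[t/2,2t]$ for all $i$ and all $t\ge t_k$.

Write $c_i=c_i(t_k)$. Applying (4) with $T=n^{-8}c_i^2$ shows that all leads stay below $c_i$ until log-time $d_i-8\lambda$. So $i$ cannot strike earlier. By (2), its commitment after a strike is at least $n^{22}t_k/2$. Applying (4) with $T=t_{k+1}$ bounds all leads in the round by $4n^3t_k$, which excludes a second strike.

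For each $j\ne i$, the walk $Z_i-Z_j$ starts above $-c_i$. By the reflection principle, it fails to reach $c_i$ by time $n^8c_i^2$ with probability $O(n^{-4})$. Take a union bound over pairs. By (1), if $i$ and any other country are safe at log-time $d_i+8\lambda$, then $i$ has already struck. This proves Statements 1) and 2).

If $M_{k+1}\ge2$, every survivor has struck, so $M_k-M_{k+1}\ge M_{k+1}$. Also $|z_i^{k+1}-2z_i^k|\le8\lambda+1\le\ell$. Together with (4), this makes round $k+1$ regular. ∎

## Appendix III. Estimates for a single cell

We use three published results.

- **Strong approximation [11].** A rate-one Poisson process $\Pi$ and a standard Brownian motion $B$ can be coupled so that, for $T\ge2$ and $x>0$,
$$\mathbb P\Big(\sup_{t\le T}|\Pi(t)-t-B(t)|>C\ln T+x\Big)\le Ce^{-x/C}.$$
- **Nazarov's inequality [12].** If $\xi\in\mathbb R^d$ is centered Gaussian with unit variances, then for $y\in\mathbb R^d$ and $a>0$, with inequalities read coordinatewise,
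$$\mathbb P(\xi\le y+a)-\mathbb P(\xi\le y)\le a(\sqrt{2\ln d}+2).$$
- **Harris's inequality [13].** Increasing events of independent random variables are nonnegatively correlated.

Fix a large round and write $M=M_k$. Here and in Appendix IV we use a *restricted process*. In it, $i$ may strike only once, at its first activation within log-time $\ell$ of $d_i$ at which it is safe and $p_i-\mu_i\ge c_i$. On the event of Lemma 2, this is the elimination process.

A country is *active* in a cell $J=(u,u']$ if its due time is within $\ell$ of $J$. Let $w$ count the active countries, and let $b$ count the due times within $2\ell$ of $u$. There are at most $w$ strikes in $J$, and at most $b$ in its *opening* $(u,u+\ell]$. Summing over cells,
$$\sum w\le2M,\qquad\sum b=O(\lambda^{-4}M). \tag{5}$$
We ignore cells with $w=0$. By (2), the others have length at least $2\ell$.

Put $m=|S[u]|$ and $m'=|S[u']|$. The cell has a *good start* if $m\ge M/20$ and $\max_i|Z_i(e^u)|\le4n^3e^{u/2}$. Define
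$$Y_i(v)=e^{-v/2}Z_i(e^v),\qquad\delta=\lambda^{-40},\qquad\Delta=b+\lambda\delta M=o(M).$$
The path $Y_i$ remains defined after $i$ becomes precarious.

**Lemma 5.** Condition on a history with a good start. Fix $U\subseteq S[u]$, $v\in[u+\ell,u']$, and a constant $h$. With probability $1-O(1/n)$, the following hold up to additive errors $O(\Delta)$.

1. $|U\cap S[u']|=|U|m'/m$.
2. The inequality $Y_i(v)\ge h$ holds for at most $\Psi(h)m$ members of $S[u]$, and for at least $\Psi(h)|U|m'/m$ members of $U\cap S[u']$.
3. On the event of Lemma 2, $m'\ge m/4$.

*Proof. Step 1: Gaussian approximation.* Partition $[u+\ell,u']$ into $O(\Lambda\delta^{-3})$ intervals $I_g$ of length at most $\delta^3$, indexed by their left endpoints $g$.

Apply strong approximation to the increments after time $e^u$, and extend the Brownian motions back to time zero independently. With probability $1-O(1/n)$, each $Y_i(s)$ is within $O(n^3e^{-\ell/2})=O(n^{-2})$ of $e^{-s/2}B_i(e^s)$ on $[u+\ell,u']$. The latter are independent stationary Ornstein–Uhlenbeck processes. Put $\xi_i(g)=e^{-g/2}B_i(e^g)$. Gaussian tail bounds show that, with probability $1-O(1/n)$,
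$$|Y_i(s)-\xi_i(g)|\le\delta,\quad|\xi_i(g)|\le1/\delta\qquad\text{for all }i,\ g,\ s\in I_g. \tag{6}$$

*Step 2: An estimate uniform over barriers.* A *barrier* is a vector indexed by $g$ with entries in $(\delta\mathbb Z\cap[-2/\delta,2/\delta])\cup\{\pm\infty\}$. There are $\exp(\lambda^{O(1)})$ barriers. With $c_i=c_i(e^u)$, define the increasing events
$$F_\beta=\{\xi(g)\ge\beta(g)\text{ for all }g\},\qquad E_{i,\zeta}=\{\xi(g)\ge\zeta(g)+c_ie^{-g/2}\text{ for some }g\}.$$
Count the indices $i$, in $U$ or in $S[u]$, for which $\xi_i$ belongs to $F_\beta$, to $F_\beta\cap E_{i,\zeta}$, or to $E_{i,\zeta}\setminus F_\beta$. Since $M\ge e^{\sqrt\lambda}$, Hoeffding's inequality shows that, with probability $1-O(1/n)$, these counts are within $\delta M$ of their means simultaneously for all $\beta,\zeta$. We may therefore use barriers that depend on the realized trajectory.

By Nazarov's inequality, shifting a barrier by $O(\delta)$ changes each of these probabilities by $O(\lambda\delta)$. Harris's inequality applies because $\xi$ is an increasing function of independent Brownian increments.

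*Step 3: Survivors.* For $\tau\in[u+\ell,u']$, let $\beta(g)$ be the largest value of $Y$ that a victim has when struck in $I_g\cap(u+\ell,\tau]$, rounded to $\delta\mathbb Z$. Use $-\infty$ if there is no such victim. Victims are weakest among the safe countries, so (6) gives, for $i\in S[u+\ell]$,
$$\xi_i\in F_{\beta+3\delta}\ \Longrightarrow\ i\in S[\tau]\ \Longrightarrow\ \xi_i\in F_{\beta-3\delta}.$$
Writing $\pi=\mathbb P(F_\beta)$ for this value of $\beta$, we obtain
$$|S[\tau]|=\pi m+O(\Delta),\qquad|U\cap S[\tau]|=\pi|U|+O(\Delta).$$
Taking $\tau=u'$ proves Statement 1). After rounding $h$, the event $\{\xi(g)\ge h\}$ and its intersection with $F_\beta$ are also of the form $F_{\beta'}$. Their probabilities are $\Psi(h)$ and at least $\Psi(h)\pi$, respectively. This proves Statement 2).

*Step 4: Victims that never strike.* We may assume $m'\le m/2$. Let $\tau$ be the first log-time with at most $m/2$ safe countries. It lies after the opening, and $\pi=1/2+O(\Delta/m)$.

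Let $\zeta(g)$ be the rounded infimum of $Y_j(s)$ over $s\in I_g$ with $s\le\tau$, and over countries $j$ that are safe or are struck at $s$. Use $+\infty$ if this range is empty. By (6), a country that strikes in $(u+\ell,\tau]$ satisfies $E_{i,\zeta-3\delta}$. Here we use that $c_ie^{-s/2}\le3/\delta$ at a strike, so this quantity varies by less than $\delta$ over $I_g$. Conversely, by (1), a member of $S[\tau]$ satisfying $E_{i,\zeta+3\delta}$ has struck in $(u,\tau]$.

Put $\sigma=\sum_{i\in S[u]}\mathbb P(E_{i,\zeta})$, and consider the $\lceil m/2\rceil$ strikers in $(u,\tau]$. By Step 2 and Harris's inequality, at least $\pi\sigma-O(\Delta)$ of them are safe at $\tau$, and at most $(1-\pi)\sigma+O(\Delta)$ are not. Hence at most $m/4+O(\Delta)$ of them are victims by $\tau$.

At least $m/4-O(\Delta)$ victims therefore never strike in $J$. Every other country strikes at most once, so $m-m'\le3m/4+O(\Delta)$. ∎

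## Appendix IV. Proof of Lemma 3

Let $\rho$ be the share of $U$. We first bound its changes until a cell fails to have a good start. Call a cell *heavy* if $w>\lambda^{-30}M$, and *light* otherwise.

*Heavy cells.* There are at most $2\lambda^{30}$ of these. By Lemma 5, each changes $\rho$ by $O(\Delta/M)$. By (5), their total contribution is $O(\lambda^{-4})$.

*Light cells.* Condition on the history at the start of the cell. For $i\in S[u]$, let $q_i$ and $o_i$ be the probabilities of becoming a victim in the cell and in its opening. Thus $\sum q_i\le w$ and $\sum o_i\le b$.

Suppose $i$ and $j$ are both inactive. The paths $Z_i$ and $Z_j$ meet during the opening with probability $1-O(n^{-2})$. If both countries are safe at the first meeting, they are interchangeable for the rest of the cell, because neither can strike. Therefore
$$|q_i-q_j|\le o_i+o_j+O(n^{-2}). \tag{7}$$

To treat active countries, choose $h$ with $\Psi(h)=50\lambda^{-30}$. By Step 2 of Appendix III, for every $g$ more than $w+1$ members of $S[u]$ have $\xi_j(g)<-h$. At least one of them stays safe throughout the cell. Any victim $i$ after the opening thus has $\xi_i(g)\le-h+2\delta$ for some $g$. On a unit interval of log-time, the reflection principle bounds the probability of this by $\exp(-(h-2\delta)^2/(2e))\le\lambda^{-10}$. Hence
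$$q_i\le o_i+O(\lambda^{-5}). \tag{8}$$

If the cell has $\kappa$ victims, of which $\kappa_U$ lie in $U$, then $\rho$ changes by $(\rho\kappa-\kappa_U)/(m-\kappa)=O(w/M)$. Replacing the denominator by $m$ causes an error $O(w^2/M^2)$. Moreover, (7) and (8) give
$$\mathbb E(\kappa_U-\rho\kappa)=\frac1m\sum_{i\in U\cap S[u]}\sum_{j\in S[u]}(q_i-q_j)=O\Big(b+\lambda^{-5}w+\frac{w^2}M+\frac M{n^2}\Big).$$
By (5), the absolute conditional means of the light increments sum to $O(\lambda^{-4})$, and their conditional variances sum to $O(\lambda^{-30})$. Doob's maximal inequality bounds all their partial sums by $O(\lambda^{-4})$, with the required probability.

*All starts are good.* The required bounds on $Z_i$ follow from (4), applied to at most $2n$ cells. It remains to bound the number of survivors.

Let $(u,u']$ be a cell containing a median due time. At most $(1/2+o(1))M$ countries can strike before it, so $|S[u]|\ge(1/2-o(1))M$. Lemma 5 then gives $|S[u']|\ge(1/8-o(1))M$.

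The countries that can strike after $u'$ have share at most $1/2+o(1)$ at $t_k$. By the estimate just proved, the same holds at $u'$. Hence $M_{k+1}\ge(1/16-o(1))M\ge M/20$. ∎

## Appendix V. Proof of Lemma 4

*Step 1: Most levels approximately double.* In a large round, let $U\subseteq S_k$ have share $\rho$, and suppose $U$, $x$, and $\omega\ge1$ are determined at $t_k$. We claim that, with probability $1-O(\lambda^{-4})$, the following hold for shares at $t_{k+1}$.

- **(P1)** If all levels in $U$ are at most $x$, the survivors in $U$ with $z_i^{k+1}\le2x+\omega$ have share at least $(1-Ce^{-\omega/4})\rho-O(\lambda^{-4})$.
- **(P2)** If all levels in $U$ are at least $x$, the survivors in $U$ with $z_i^{k+1}\ge2x-\omega$ have share at least $\rho-Ce^{-\omega}-O(\lambda^{-4})$.

By Lemma 3, it suffices to count the exceptional survivors. We may assume $U\ne\varnothing$.

For (P1), the exceptions are safe at $t=e^{2x+\omega-1}$ and have not yet struck in this round. By (1), their values $Z_i(t)$ are pairwise within $e^x$. By (2), $t\ge2t_k$, so a given pair of distinct countries is this close with probability at most $Ce^{-\omega/2}$. The number of close pairs in $U$ has variance $O(M_k^3)$, because disjoint pairs are independent. By Chebyshev's inequality, with probability $1-O(M_k^{-1/2})$ there are at most $Ce^{-\omega/4}|U|+O(M_k^{7/8})$ exceptions.

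For (P2), the exceptions strike before $t=e^{2x-\omega+1}$. By (2) and Lemma 2, there are none unless $t\ge e^{2\ell}t_k$. In that case Doob's inequality gives $\mathbb E\sup_{[t_k,t]}Z_j^2\le10t$ for each $j$. In each exceptional strike, the striker or the victim has $\sup_{[t_k,t]}|Z_j|\ge e^x/2$. These events are independent over $j\in S_k$ and have probability at most $Ce^{-\omega}$. A country takes part in at most two strikes. With probability $1-O(M_k^{-1/2})$, there are thus at most $Ce^{-\omega}M_k+O(M_k^{7/8})$ exceptions.

*Step 2: Quantiles separate.* Fix a small $\varepsilon$ and a multiple $q$ of $\varepsilon$ in $[2\varepsilon,1-2\varepsilon]$. Let $Q_k(q)$ be the $\lceil qM_k\rceil$-th smallest level. Take a constant $\omega$ that is large in terms of $\varepsilon$. We claim that there is a constant $R$ such that, w.h.p., for some $k<R$,
$$Q_k(q+\varepsilon)-Q_k(q-\varepsilon)\ge\omega. \tag{9}$$

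Any fixed number of initial rounds are w.h.p. large. Suppose (9) fails for all $k<R$. Write $Q_k=Q_k(q)$, and let $U_k$ be the set of members of $S_k$ whose levels are within $\omega$ of $Q_k$. Then $U_k$ has share at least $\varepsilon$. The levels at least $Q_k-\omega$ have share at least $1-q+\varepsilon$, so (P2) gives
$$Q_{k+1}\ge2Q_k-3\omega. \tag{10}$$
We show that in every round a fixed share leaves these sets and does not return.

Take a large constant $D\ge12\omega$, and put
$$v=2Q_k-3\omega-D-1,\qquad h=e^D+2 .$$
Some member of $U_k$ is not borderline, and its due time is within a constant of $v$. So $v$ lies in the same cell $(u,u']$, after the opening.

Since $\Psi(2)<1/20$, Lemmas 3 and 5 show that some $j\in S[v]$ has $Y_j(v)<2$. Every $i\in U_k$ has $c_i(t_k)e^{-v/2}\le e^D$. By (1), each $i\in U_k\cap S[u']$ with $Y_i(v)\ge h$ has therefore struck by log-time $v$. By Lemmas 3 and 5, these countries have share at least $\varepsilon\Psi(h)-o(1)$ at $u'$, and again at $t_{k+1}$. By (10), their new levels are at most $v+1\le Q_{k+1}-D$.

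Follow this set through the rounds $j=k+1,\dots,R-1$, and put $D_j=(3/2)^{j-k-1}D$. Suppose its levels at $t_j$ are at most $Q_j-D_j$. Apply (P1) with $D_j/4$ in place of $\omega$. After discarding a fraction $Ce^{-D_j/16}+o(1)$ of its share, its next levels are at most
$$2Q_j-\tfrac74D_j\le Q_{j+1}+3\omega-\tfrac74D_j\le Q_{j+1}-D_{j+1}.$$
For large $D$, the discarded fractions sum to less than $1/2$.

Thus, for each $k<R$, a share at least $\varepsilon\Psi(h)/3$ of $S_R$ belongs to $U_k$ and to no $U_j$ with $k<j<R$. These $R$ sets are disjoint. This is impossible if $R>3/(\varepsilon\Psi(h))$, which proves (9).

*Step 3: Separation persists.* At the first round satisfying (9), put $x=Q_k(q-\varepsilon)$ and $y=Q_k(q+\varepsilon)$. In this and every later large round, apply (P1) to the levels at most $x$ and (P2) to the levels at least $y$, with $(y-x)/4$ in place of $\omega$. The new thresholds are
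$$x'=2x+\frac{y-x}4,\qquad y'=2y-\frac{y-x}4 ,$$
so the gap grows by the factor $3/2$. Over at most $2\lambda$ rounds, each side loses a share at most
$$C\sum_{j\ge0}\exp\big(-(3/2)^j\omega/16\big)+O(\lambda^{-3})<\varepsilon .$$

In rounds $k\ge\sqrt\lambda$, the gap exceeds $\Lambda$. Any interval of length $\Lambda$ then has a share at least $q-2\varepsilon$ of the levels below it, or a share at least $1-q-2\varepsilon$ above it. W.h.p. this holds for all of the finitely many values of $q$, so the interval contains a share at most $5\varepsilon$. Rescaling $\varepsilon$ proves the lemma. ∎
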